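# Subspace transfer from $2s$ design points per sample: worst-case guarantees for functional Tucker decomposition with the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional Tucker decomposition (FTD) can be fitted on one set of design points and evaluated on another. When all samples share their design points, the worst-case error of this transfer does not tend to zero as samples are added. We show that low rank removes this limit once the samples are measured at suitably different points. Consider $m$ samples in the unit ball of the Gaussian reproducing kernel Hilbert space whose fibers span at most $s$ dimensions. Measure each on its own window of $p\ge2s$ consecutive points of a fine grid. For fixed $s$, $p$ and $\varepsilon\in(0,1/2)$, every FTD in this class that matches the noiseless data recovers all but $\varepsilon m$ samples, on any fixed bounded domain, with error at most $\exp(-(\kappa-o(1))\,m\log m)$, where $\kappa=\varepsilon(p-2s+1)/(4s)$. No randomness, incoherence or spectral gap is assumed. In the worst case, no fixed design allows an exponent above $\varepsilon p/(4s)$, and none allows convergence if $p<2s$. An algorithm built on two singular value decompositions attains a rate of the same form, with a smaller exponent, in exact arithmetic. Noise is amplified by at most $e^{O(m)}$. Finally, for stationary kernels whose spectral density is monotone and satisfies a mild integrability condition, convergence with $p\ge 2s$ is possible exactly when the logarithmic integral of the density diverges.

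## 1 Introduction

Hyperspectral images and multivariate time series give rise to tensors in which one mode samples a continuous variable. Steidle, De Jonghe and Ishteva [1] model this mode in a reproducing kernel Hilbert space (RKHS). Their functional Tucker decomposition (FTD) moves a learned subspace from the training grid to a new grid, for instance from one camera to another. For noiseless data, with the core and the discrete factors taken as exact, they bound the error of this *subspace transfer* by a regularized power function. They leave open how the design points should be chosen and how to treat unaligned sampling.

The power function also bounds the error for a single function, so it does not reflect that many samples share a few basis functions. One would hope to measure each sample at a handful of points and let the low rank combine these measurements. The difficulty is that each sample has its own unknown coefficients, so measurements from different samples cannot simply be pooled.

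Several lines of work touch on this question. For one function in the Gaussian RKHS, the optimal error from $N$ values is $N^{-N/2}$ up to exponential factors [5], and sharp sampling bounds for general kernels are given in [6]. For functional CP decompositions, [2] proves guarantees on aligned grids, and [3, 4] develop algorithms for unaligned data. Functional principal component analysis treats sparse unaligned data under a random model, with rates polynomial in the number of samples [7, 8]. Descary and Panaretos [9] use finite rank and analyticity to identify a covariance from fragments of curves. Exact identifiability is also understood for generic low-rank matrices under fixed patterns [10], and for analytic models under random measurements [11]. We know of no earlier error bound that holds uniformly over all low-rank tensors in an RKHS ball and tends to zero while the number of points per sample stays fixed.

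In this work we prove such a bound for the Gaussian kernel used in [1], with an explicit design. Let the functional rank be at most $s$, and give each of $m$ samples $p\ge 2s$ points. Then all but $\varepsilon m$ samples are recovered, up to a factor $e^{O(m)}$, as accurately as if each had been measured at
$$\ell=\Big\lfloor \frac{\varepsilon m\,(p-2s+1)}{2s}\Big\rfloor$$
points. The threshold $2s$ is exact, and no fixed design improves $\ell$ asymptotically by more than the factor $p/(p-2s+1)$. A non-iterative algorithm attains a constant multiple of $\ell$. We also determine, within a broad class of stationary kernels, when low rank can replace sampling density at all. Matérn kernels do not allow it.

The algebra behind our approach comes from coding theory. Counting the zeros of a folded Wronskian is the method of Guruswami and Kopparty [12] for constructing subspace designs. Forbes and Shpilka [13] use a related construction for exact low-rank recovery and ask about stability under noise. Our algorithm adapts the linear-algebraic decoder for folded Reed–Solomon codes of Vadhan and Guruswami [14]. These arguments concern exact polynomial identities. To apply them to noisy point values of RKHS functions, we prove a lower bound for the relevant determinant that is uniform over all subspaces. A robust notion of subspace design was recently studied in quantum complexity [15].

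Section 2 fixes the notation. Section 3 presents the design, the algorithm and the error bounds. Section 4 gives the lower bounds and the characterization of kernels, and Section 5 concludes. The proofs are in the appendices.

## 2 Notation and preliminaries

### 2.1 Quasitensors and functional Tucker decomposition

A quasitensor $\mathcal T\in\mathbb R^{m\times n\times\infty}$ has $mn$ functions $\mathbb R\to\mathbb R$ as its mode-3 fibers. The first mode indexes the samples, and further discrete modes can be merged into the second. Sample $i\in[m]=\{1,\dots,m\}$ is thus a function $X_i:\mathbb R\to\mathbb R^n$. Evaluating it on a finite set $I$ gives a matrix $X_i(I)\in\mathbb R^{|I|\times n}$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

A functional Tucker decomposition is a factorization $\mathcal T=[\![\mathcal G;\mathbf A,\mathbf B,\widetilde{\mathbf C}]\!]$ in which the $s$ columns of $\widetilde{\mathbf C}$ are functions. It exists exactly when the fibers span at most $s$ dimensions, and we then say that $\mathcal T$ has *functional rank* at most $s$. The ranks of the discrete modes are unrestricted.

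Let $\mathcal P_\ell$ be the space of real polynomials of degree less than $\ell$. Norms and orthogonality of polynomials always refer to their monomial coefficient vectors.

### 2.2 Reproducing kernel Hilbert spaces

Except in Section 4.2 and Appendix C, $\mathcal H$ is the RKHS on $\mathbb R$ of the Gaussian kernel $\mathcal K(x,y)=\exp(-(x-y)^2/(2d^2))$ with $d>0$. Put $\gamma(x)=\exp(-x^2/(2d^2))$. Then $\mathcal H$ consists of the functions
$$f(x)=\gamma(x)\sum_{k\ge0}c_kx^k\qquad\text{with}\qquad \|f\|_{\mathcal H}^2=\sum_{k\ge0}c_k^2\,d^{2k}\,k!<\infty; \tag{1}$$
see [5]. For a sample, $\|X_i\|_{\mathcal H}^2$ is the sum of the squared norms of its fibers. Our model class is
$$\mathfrak T_s=\{\mathcal T:\ \mathcal T\text{ has functional rank at most }s,\ \ \|X_i\|_{\mathcal H}\le1\text{ for all }i\}.$$

### 2.3 Designs and transfer error

A *design* is a choice of $p$-point sets $I_1,\dots,I_m\subset[0,1]$, fixed before any measurement. The data are
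$$\mathbf Y_i=X_i(I_i)+\mathbf E_i,\qquad \|\mathbf E_i\|\le\delta, \tag{2}$$
with otherwise arbitrary noise. Fix $R\ge1$. The transfer error of an estimate $\widehat X_i$ is
$$\operatorname{err}_i=\sup_{|x|\le R}\|\widehat X_i(x)-X_i(x)\|.$$
On every finite transfer domain $\tilde I\subset[-R,R]$ we have $\|\widehat X_i(\tilde I)-X_i(\tilde I)\|\le|\tilde I|^{1/2}\operatorname{err}_i$. The transfer domain need not be known in advance, and it may lie outside $[0,1]$.

Fix $\varepsilon\in(0,1/2)$. The *minimax transfer error* $e_m(\delta)$ is the infimum of all $\eta$ with the following property: some design and some deterministic reconstruction method achieve $\operatorname{err}_i\le\eta$ for all but at most $\varepsilon m$ samples, for every $\mathcal T\in\mathfrak T_s$ and all data (2).

Exceptional samples are unavoidable. A tensor with one nonzero fiber has rank one, and that fiber is seen at only $p$ points.

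The constants $c,C>0$ may change between occurrences. They depend only on $s,p,R,\varepsilon$ and the kernel, and never on $m$, $n$, $\delta$ or the tensor.

## 3 Functional Tucker decomposition on disjoint windows

### 3.1 Setup

Let $h=1/(mp)$ and cut the grid $\{0,h,\dots,1-h\}$ into the $m$ *windows*
$$I_i=\{((i-1)p+\nu)h:\ \nu=0,\dots,p-1\},\qquad i\in[m]. \tag{3}$$
We write $I_i^{p'}$ for the first $p'$ points of $I_i$. No two samples have a design point in common.

### 3.2 Optimization problem

The direct way to fit an FTD to these data is to solve
$$\min_{\widehat{\mathcal T}\in\mathfrak T_s}\ \max_{i\in[m]}\|\widehat X_i(I_i)-\mathbf Y_i\|. \tag{4}$$
Projecting all fibers onto the span of the kernel translates at the grid points preserves their values there, and increases neither norms nor rank. Hence (4) reduces to a problem on a compact set and has a solution.

Problem (4) is nonconvex, so we also give a method that uses only linear algebra. It takes integers $t$ and $\ell$ with $s\le t\le p-s$ and $\ell>t$. Put
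$$D=\Big\lceil\frac{s\ell}{t+1-s}\Big\rceil .$$
For $x\in I_i$, let $Z_i(x)\in\mathbb R^n$ be the corresponding row of $\mathbf Y_i$ divided by $\gamma(x)$.

**Eliminating the sample coefficients.** A vector $\mathbf a=(a_0,\dots,a_t)\in\mathcal P_D^{t+1}$ defines the difference operator
$$(\mathcal L_{\mathbf a}u)(x)=\sum_{\nu=0}^{t}a_\nu(x)\,u(x+\nu h).$$
An operator that annihilates the basis functions annihilates every sample, whatever its coefficients are. Moreover, this can be tested inside a single window. We therefore solve
$$\min_{\|\mathbf a\|=1}\ \sum_{i=1}^m\ \sum_{x\in I_i^{p-t}}\|(\mathcal L_{\mathbf a}Z_i)(x)\|^2. \tag{5}$$
A solution is a right singular vector, for the smallest singular value, of a matrix with $mn(p-t)$ rows and $(t+1)D$ columns.

**The continuous mode.** Regard $\mathcal L_{\mathbf a}$ as a linear map $\mathcal P_\ell\to\mathcal P_{\ell+D}$. Let $\hat u_1,\dots,\hat u_t$ be right singular vectors for its $t$ smallest singular values, and let $\widehat{\mathcal W}$ be their span. The continuous factor is $\widetilde{\mathbf C}=[\gamma\hat u_1\ \cdots\ \gamma\hat u_t]$.

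**The discrete modes and the core.** For each sample, choose
$$\widehat G_i\in\operatorname*{argmin}_{G\in\widehat{\mathcal W}^n}\|G(I_i)-Z_i(I_i)\|\qquad\text{and set}\qquad \widehat X_i=\gamma\widehat G_i. \tag{6}$$
The coefficients form an $m\times n\times t$ array. An exact Tucker factorization in its first two modes gives $\mathcal G$, $\mathbf A$ and $\mathbf B$.

### 3.3 Algorithm

**Algorithm 1** (FTD from windows).

*Input:* data $\mathbf Y_1,\dots,\mathbf Y_m$ on the windows (3), and integers $s,t,\ell$.

1. Divide the data by $\gamma$ to obtain $Z_1,\dots,Z_m$.
2. Solve (5) by a singular value decomposition (SVD).
3. Compute $\hat u_1,\dots,\hat u_t$ by an SVD of $\mathcal L_{\mathbf a}$.
4. Solve the least-squares problems (6).
5. Return the resulting FTD, whose functional rank is at most $t$.

In the parameter range used below, $\ell+D\le pm$. For fixed $p$, the two SVDs involve matrices of sizes $O(mn)\times O(m)$ and $O(m)\times O(m)$, so the usual operation count is $O(nm^3)$. Our analysis assumes exact arithmetic.

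### 3.4 Reconstruction error under subspace transfer

**Assumption 3.1.**

- (A) The kernel is Gaussian and $\mathcal T\in\mathfrak T_s$.
- (B) The design is (3), with $p\ge2s$.
- (C) The data satisfy (2).

All factors are unknown, and the core may be arbitrarily ill conditioned.

**Theorem 3.2 (Transfer bound for consistent fits).** *Let Assumption 3.1 hold, and suppose that $\ell=\lfloor\varepsilon m(p-2s+1)/(2s)\rfloor\ge1$. Let $\widehat{\mathcal T}\in\mathfrak T_s$ satisfy $\|\widehat X_i(I_i)-\mathbf Y_i\|\le\delta$ for all $i$, as every solution of (4) does. Then*
$$\operatorname{err}_i\le e^{Cm}\big(\delta+\ell^{-\ell/2}\big) \tag{7}$$
*for all but at most $\varepsilon m$ samples.*

**Theorem 3.3 (Transfer bound for Algorithm 1).** *Let Assumption 3.1 hold, let $s\le t\le p-s$ and $\ell>t$, and suppose that*
$$b:=\frac{s(\ell+D)}{p-t-s+1}+\frac{t\ell}{p-t+1}\le m .$$
*Then the output of Algorithm 1 satisfies (7), with this $\ell$, for all but at most $b$ samples. In particular, $b\le\varepsilon m$ for each of the choices*
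$$t=s,\qquad \ell=\Big\lfloor\frac{\varepsilon m(p-2s+1)}{s(s+2)}\Big\rfloor,$$
*and, if $p\ge3s-1$,*
$$t=2s-1,\qquad \ell=\Big\lfloor\frac{\varepsilon m(p-3s+2)}{4s}\Big\rfloor .$$

*Suppose in addition that the data of at most $b_0$ unknown samples are replaced by arbitrary values. If $D$ is increased by $b_0(p-t)$, both in the algorithm and in the definition of $b$, and still $b\le m$, then (7) holds for all but at most $b+b_0$ samples.*

The bound (7) has three ingredients. The term $\ell^{-\ell/2}$ is, up to exponential factors, the optimal error for one function measured at $\ell$ points [5]. Here $\ell$ grows linearly in $m$ although $p$ is fixed. The term $\delta$ shows that noise enters linearly. The factor $e^{Cm}$ is the cost of combining the windows, and it is of lower order than $\ell^{\ell/2}$. Theorem 4.1(d) shows that an amplification of this size is necessary when $m$ is matched to the noise level.

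Classification as in [1] uses subspaces rather than individual samples. The exceptional samples do not affect these subspaces, provided that no direction is carried by a small minority alone. To state this, fix a finite $\tilde I\subset[-R,R]$. For $S\subset[m]$, let $\mathbf M_S$ be one of the matrices
$$[X_i(\tilde I)]_{i\in S}\qquad\text{or}\qquad[\operatorname{vec}X_i(\tilde I)]_{i\in S}.$$
The first has the transferred functional subspace as its range when $S=[m]$, and the second has the transferred class subspace. Define $\widehat{\mathbf M}_S$ in the same way from the estimate.

**Corollary 3.4 (Transferred subspaces).** *Suppose that $\operatorname{err}_i\le\eta$ for all but at most $\varepsilon m$ samples. Let $k=\operatorname{rank}\mathbf M_{[m]}\ge1$, write $\sigma_k$ for the $k$th largest singular value, and suppose that*
$$\sigma:=\min_{|S|\ge(1-\varepsilon)m}\frac{\sigma_k(\mathbf M_S)}{(m|\tilde I|)^{1/2}}>0 .$$
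*Then the orthogonal projectors $\mathbf P$ and $\widehat{\mathbf P}$ onto the ranges of $\mathbf M_{[m]}$ and $\widehat{\mathbf M}_{[m]}$ satisfy $\|(\mathbf I-\widehat{\mathbf P})\mathbf P\|\le\eta/\sigma$.*

Theorem 3.2 applies in particular to consistent fits that also obey rank constraints in the discrete modes. When the estimated subspace has dimension $k$, the corollary bounds the sines of all principal angles.

## 4 Limits of design point selection

### 4.1 The Gaussian kernel

Call a design *aligned* if $I_1=\dots=I_m$. Call it *interleaved* if $I_i=\{x_i+\nu/p:0\le\nu<p\}$ for some offsets $x_i\in[0,1/p]$.

**Theorem 4.1 (Minimax transfer error).** *Fix $s,p,d,R$ and $\varepsilon\in(0,1/2)$.*

*(a) If $p\ge2s$, then*
$$\frac{\varepsilon(p-2s+1)}{4s}\le\liminf_{m\to\infty}\frac{\log(1/e_m(0))}{m\log m}\le\limsup_{m\to\infty}\frac{\log(1/e_m(0))}{m\log m}\le\frac{\varepsilon p}{4s}.$$

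*(b) If $p<2s$, then $\inf_m e_m(0)>0$.*

*(c) For every $p$ and $s$, the noiseless minimax error over aligned or interleaved designs is bounded away from zero, uniformly in $m$.*

*(d) Let $p\ge2s$, let $\delta>0$ be sufficiently small, and put $\Lambda=\log(1/\delta)/\log\log(1/\delta)$. Then $e_m(\delta)\ge\delta e^{c\Lambda}$ for every $m$, and $e_m(\delta)\le\delta e^{C\Lambda}$ for some $m\le C\Lambda$.*

The two sides of (a) differ by the factor $p/(p-2s+1)$. Thus the windows, combined with any consistent fit, attain the optimal exponent in the limit $p/s\to\infty$. In that limit, Theorem 3.3 guarantees half of this exponent for Algorithm 1.

Part (c) explains why a bound for a common grid, such as the one in [1], cannot decay with $m$. It also shows that the pooled set of points does not determine the quality of a design. The interleaved design with $x_i=(i-1)h$ uses exactly the same $mp$ points as (3), yet it fails because of aliasing.

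Part (d) identifies the best attainable noisy error as $\delta e^{\Theta(\Lambda)}=\delta^{1-o(1)}$.

### 4.2 Other stationary kernels

Now let
$$\mathcal K(x,y)=\int_{\mathbb R}e^{\mathrm i\xi(x-y)}\rho(\xi)\,d\xi,$$
and define $\mathfrak T_s$ and $e_m$ using the RKHS of this kernel.

**Theorem 4.2 (Characterization of kernels).** *Let $\rho$ be positive, bounded, even and nonincreasing on $[0,\infty)$, with $\rho^\theta$ integrable for some $\theta\in(0,1)$. For $p\ge2s$,*
$$\lim_{m\to\infty}e_m(0)=0\qquad\Longleftrightarrow\qquad\int_1^\infty\frac{\log\rho(\xi)}{\xi^2}\,d\xi=-\infty .$$
*If the integral is finite, then $\inf_m e_m(0)>0$ for every $p$ and $s$.*

The Gaussian and Cauchy kernels satisfy the criterion. Every Matérn kernel violates it, as do the infinitely smooth kernels with $\rho(\xi)=e^{-|\xi|^\beta}$ and $0<\beta<1$. The positive direction uses an equidistributed design and gives no rate.

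## 5 Conclusions

For the Gaussian kernel, low functional rank lets the number of samples take the place of the number of design points per sample, outside an arbitrarily small fixed fraction of the samples. This requires exactly $2s$ points per sample. Disjoint windows give the optimal order of the exponent, whereas aligned and interleaved grids do not converge. Among the kernels of Theorem 4.2, the logarithmic integral decides whether such an exchange is possible.

The results are asymptotic. Our proof gives a constant $C$ that grows rapidly with the rank, and we make no claim about performance at standard machine precision. Two questions remain open: the exact exponent in Theorem 4.1(a) for fixed $p$, and whether an efficient algorithm can match the exponent of Theorem 3.2.

## Appendix A. Reconstruction error under subspace transfer

### A.1 Setup

We write $A\lesssim B$ if $A\le e^{Cm}B$. All polynomials in this appendix have degree $O(m)$, and all evaluation points lie in a disc of bounded radius $R_0\ge1$. These bounds depend only on the fixed parameters, and so does the number of times we chain the relation $\lesssim$.

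The argument has three steps.

1. We bound from below the determinant formed by the shifts of orthonormal polynomials.
2. We deduce that, for any polynomial subspace of small dimension, most windows control all of its elements.
3. We replace the fibers by polynomials, which does not increase the rank, and apply step 2.

We first collect some elementary estimates. We will use Chebyshev's theorem that a monic polynomial of degree $k$ has modulus at least $4^{-k}$ somewhere on $[0,1]$.

**Lemma A.1.** *Let $u,w$ be complex polynomials of degree $O(m)$.*

*(a) For $|z|\le R_0$, we have $|u(z)|\lesssim\|u\|$ and $\|u(\cdot+z)\|\lesssim\|u\|$.*

*(b) $\|u\|\,\|w\|\lesssim\|uw\|\lesssim\|u\|\,\|w\|$.*

*(c) If $z_1,\dots,z_N$ are distinct points of a progression $z_0+h\mathbb Z$, with $|z_j|\le R_0$ and $N>\deg u$, then $\|u\|\lesssim\max_j|u(z_j)|$.*

*(d) There is $y\in[0,1]$ such that $\|u\|\lesssim|u(x+\mathrm iy)|$ for all $x\in[-R_0,R_0]$.*

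*Proof.* Part (a) follows by expanding in monomials.

For $u=\alpha\prod_\zeta(z-\zeta)$, the Mahler measure $M(u)=|\alpha|\prod_\zeta\max(1,|\zeta|)$ is multiplicative. Landau's inequality and Vieta's formulas give $M(u)\le\|u\|\le2^{\deg u}M(u)$. This proves (b).

For (c), note that $N=O(m)$, and order the points along the progression. The numerator of the $j$th Lagrange basis polynomial has norm at most $(1+R_0)^{N-1}$. Its denominator has modulus at least
$$h^{N-1}(j-1)!\,(N-j)!\ \ge\ (h/2)^{N-1}(N-1)!\ \ge\ e^{-2/h}=e^{-2pm}.$$
Lagrange interpolation now gives the claim.

For (d), put $R_1=2(R_0+1)$ and $z=x+\mathrm iy$. Roots with $|\zeta|>R_1$ satisfy $|z-\zeta|\ge|\zeta|/2$. The remaining $k$ roots satisfy $|z-\zeta|\ge|y-\operatorname{Im}\zeta|$. By Chebyshev's theorem, we can choose $y\in[0,1]$ so that the product of these $k$ lower bounds is at least $4^{-k}$. Then $|u(z)|\ge(4R_1)^{-\deg u}M(u)$ for all $x\in[-R_0,R_0]$. ∎

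### A.2 A uniform lower bound for the Casoratian

The *Casoratian* of polynomials $u_1,\dots,u_k$ is
$$\operatorname{Cas}(u_1,\dots,u_k)(x)=\det\big[u_j(x+\nu h)\big]_{1\le j\le k,\ 0\le\nu<k}.$$
The empty Casoratian equals $1$.

**Lemma A.2.** *If $k\le p$ and $u_1,\dots,u_k$ are orthonormal real polynomials of degree $O(m)$, then $\|\operatorname{Cas}(u_1,\dots,u_k)\|\gtrsim1$.*

*Proof.* We first show that, for real polynomials $u\ne0$ and $w$ of degree less than $N=O(m)$, there is $\tau\in\mathbb R$ with
$$\|u\|\,\|w-\tau u\|\lesssim\|\operatorname{Cas}(u,w)\|. \tag{8}$$
Choose $y$ for $u$ by Lemma A.1(d), with $R_0\ge Nh$, and put $z_j=jh+\mathrm iy$ for $0\le j<N$. Then $\|u\|\lesssim|u(z_j)|\lesssim\|u\|$, and
$$\frac{w(z_{j+1})}{u(z_{j+1})}-\frac{w(z_j)}{u(z_j)}=\frac{\operatorname{Cas}(u,w)(z_j)}{u(z_j)\,u(z_{j+1})}.$$
Set $\tau'=w(z_0)/u(z_0)$. Summing these differences and multiplying by $u(z_j)$ gives
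$$|w(z_j)-\tau'u(z_j)|\lesssim\frac{\|\operatorname{Cas}(u,w)\|}{\|u\|},\qquad0\le j<N.$$
By Lemma A.1(c), the same bound holds for $\|w-\tau'u\|$. Taking real parts of the coefficients proves (8) with $\tau=\operatorname{Re}\tau'$.

We now prove the lemma by induction on $k$, simultaneously for all orthonormal families. The case $k=1$ is trivial. Given orthonormal $u_1,\dots,u_{k+1}$, set
$$u=\operatorname{Cas}(u_1,\dots,u_{k-1},u_k),\qquad w=\operatorname{Cas}(u_1,\dots,u_{k-1},u_{k+1}).$$
The Desnanot–Jacobi identity, applied to the last two rows and the first and last columns, reads
$$\operatorname{Cas}(u,w)(x)=\operatorname{Cas}(u_1,\dots,u_{k-1})(x+h)\cdot\operatorname{Cas}(u_1,\dots,u_{k+1})(x).$$
By Lemma A.1(a,b), the first factor on the right has norm $\lesssim1$. By induction, $\|u\|\gtrsim1$. Hence (8) gives $\tau\in\mathbb R$ with
$$\|w-\tau u\|\lesssim\|\operatorname{Cas}(u_1,\dots,u_{k+1})\|.$$
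By multilinearity,
$$w-\tau u=\sqrt{1+\tau^2}\ \operatorname{Cas}\Big(u_1,\dots,u_{k-1},\frac{u_{k+1}-\tau u_k}{\sqrt{1+\tau^2}}\Big).$$
The $k$ arguments on the right are orthonormal, so the induction hypothesis gives $\|w-\tau u\|\gtrsim1$. This completes the induction. ∎

### A.3 Most windows control a given subspace

The next lemma is a quantitative form of the zero count in [12].

**Lemma A.3.** *Let $k\le p'\le p$ and $N=O(m)$, and let $\mathcal W\subset\mathcal P_N$ have dimension at most $k$. For all but at most $kN/(p'-k+1)$ indices $i$,*
$$\|w\|\lesssim\|w(I_i^{p'})\|\qquad\text{for every }w\in\mathcal W. \tag{9}$$

*Proof.* The stated count increases with $k$, so we may assume $\dim\mathcal W=k\ge1$. Let $\Delta$ be the Casoratian of an orthonormal basis $u_1,\dots,u_k$. Then $\deg\Delta<kN$, and $\|\Delta\|\gtrsim1$ by Lemma A.2. By Lemma A.1(c), there is a threshold $\vartheta=e^{-Cm}$ such that $|\Delta(x)|<\vartheta$ at fewer than $kN$ grid points.

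Call $i$ exceptional if $|\Delta|<\vartheta$ at each of the first $p'-k+1$ points of $I_i$. The windows are disjoint, so at most $kN/(p'-k+1)$ indices are exceptional.

For any other $i$, there is $x$ with $|\Delta(x)|\ge\vartheta$ and $x,x+h,\dots,x+(k-1)h\in I_i^{p'}$. The matrix $[u_j(x+\nu h)]$ has entries of modulus $\lesssim1$ and determinant of modulus at least $\vartheta$. By Cramer's rule, its inverse has norm $\lesssim1$. This bounds the coordinates of $w$ by its values on $I_i^{p'}$. ∎

Squaring and summing over components extends (9) to $w\in\mathcal W^n$, with a constant independent of $n$.

### A.4 Consistent fits

For $f$ as in (1), put $\Pi_\ell f=\sum_{k<\ell}c_kx^k$. This map is linear, so it does not increase the dimension of a span. For $|x|\le R$, the Cauchy–Schwarz inequality gives
$$\Big|\frac{f(x)}{\gamma(x)}-\Pi_\ell f(x)\Big|^2\le\|f\|_{\mathcal H}^2\sum_{k\ge\ell}\frac{(R/d)^{2k}}{k!}\le\|f\|_{\mathcal H}^2\,e^{R^2/d^2}\,\frac{(R/d)^{2\ell}}{\ell!}.$$
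We apply this to each component and use $\ell!\ge(\ell/e)^\ell$. For $1\le\ell=O(m)$, this yields
$$\sup_{|x|\le R}\|X(x)/\gamma(x)-\Pi_\ell X(x)\|\lesssim\ell^{-\ell/2}\|X\|_{\mathcal H}. \tag{10}$$
In this subsection and the next, put $\eta=\delta+\ell^{-\ell/2}$.

*Proof of Theorem 3.2.* Let $F_i=\Pi_\ell(\widehat X_i-X_i)$. The components of all the $F_i$ lie in one subspace of $\mathcal P_\ell$ of dimension at most $2s$. We have $\|(\widehat X_i-X_i)(I_i)\|\le2\delta$ and $\gamma\ge\gamma(1)$ on $[0,1]$. Therefore (10) gives $\|F_i(I_i)\|\lesssim\eta$.

Lemma A.3, with $k=2s$ and $p'=p$, shows that $\|F_i\|\lesssim\eta$ for all but at most $2s\ell/(p-2s+1)\le\varepsilon m$ indices. For these indices, Lemma A.1(a), (10) and $\gamma\le1$ give $\operatorname{err}_i\lesssim\eta$. ∎

### A.5 The algorithm

*Proof of Theorem 3.3.* The hypothesis $b\le m$ implies $\ell+D\le pm$. Put $G_i=\Pi_\ell X_i$. The components of all the $G_i$ lie in a space $\mathcal W\subset\mathcal P_\ell$ of dimension at most $s$. By (2) and (10),
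$$\|Z_i(I_i)-G_i(I_i)\|\lesssim\eta. \tag{11}$$

*Step 1: an annihilating operator exists.* Requiring $\mathcal L_{\mathbf a}$ to vanish on $\mathcal W$ imposes at most $s(\ell+D-1)$ homogeneous linear conditions. There are $(t+1)D\ge s(\ell+D)$ unknowns, so a unit vector $\mathbf a^*$ satisfies them. By (11) and Lemma A.1(a), the objective (5) at $\mathbf a^*$ is $\lesssim\eta^2$.

Let $\mathbf a$ be the computed minimizer and write $\mathcal L=\mathcal L_{\mathbf a}$. Its objective value is no larger. Using (11) again, we obtain
$$\|(\mathcal LG_i)(I_i^{p-t})\|\lesssim\eta\qquad\text{for all }i. \tag{12}$$

*Step 2: the computed operator nearly annihilates most samples.* The space $\mathcal L\mathcal W\subset\mathcal P_{\ell+D}$ has dimension at most $s\le p-t$. It depends on the data, but Lemma A.3 holds for every subspace. Hence (12) implies
$$\|\mathcal LG_i\|\lesssim\eta \tag{13}$$
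for all but at most $s(\ell+D)/(p-t-s+1)$ indices.

*Step 3: the operator has at most $t$ very small singular values.* Let $u_0,\dots,u_t$ be orthonormal right singular vectors for the $t+1$ smallest singular values of $\mathcal L$, and let $\sigma$ be the largest of these values. With $\mathbf U(x)=[u_j(x+\nu h)]_{j,\nu=0}^t$, we have
$$\mathbf U(x)\,\mathbf a(x)=\big(\mathcal Lu_j(x)\big)_{j=0}^t .$$
Multiplying by the adjugate gives the polynomial identities
$$\operatorname{Cas}(u_0,\dots,u_t)\,a_\nu=\sum_{j=0}^t(\operatorname{adj}\mathbf U)_{\nu j}\ \mathcal Lu_j,\qquad0\le\nu\le t.$$
By Lemma A.1(a,b), the right side has norm $\lesssim\sigma$. Some $a_\nu$ has norm at least $(t+1)^{-1/2}$. For this $\nu$, the left side has norm $\gtrsim1$ by Lemmas A.2 and A.1(b). Thus $\sigma\gtrsim1$.

Let $G_i'$ be the componentwise orthogonal projection of $G_i$ onto $\widehat{\mathcal W}$. Whenever (13) holds,
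$$\|G_i-G_i'\|\le\sigma^{-1}\|\mathcal LG_i\|\lesssim\eta. \tag{14}$$

*Step 4: least squares.* For these indices, the minimality in (6), together with (11) and (14), gives
$$\|(\widehat G_i-G_i')(I_i)\|\le2\,\|G_i'(I_i)-Z_i(I_i)\|\lesssim\eta.$$
Apply Lemma A.3 to $\widehat{\mathcal W}$ with $k=t$ and $p'=p$. After discarding at most $t\ell/(p-t+1)$ further indices, we have $\|\widehat G_i-G_i'\|\lesssim\eta$. Combining this with (14), Lemma A.1(a) and (10) proves (7) outside a set of at most $b$ indices.

*The two parameter choices.* If $t=s$, then $D=s\ell$ and $b\le s(s+2)\ell/(p-2s+1)$. If $t=2s-1$, then $D=\ell$ and $b\le4s\ell/(p-3s+2)$. The stated values of $\ell$ therefore give $b\le\varepsilon m$.

*Corrupted samples.* Take $\mathbf a^*$ from Step 1 with the original value of $D$. Multiply it by the polynomial that vanishes on the sets $I_i^{p-t}$ of the corrupted samples, and normalize. This raises the degree by at most $b_0(p-t)$. The resulting operator still annihilates $\mathcal W$, and the corrupted samples contribute zero to (5). Hence (12) holds for all uncorrupted samples, and Steps 2–4 apply to them unchanged. ∎

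### A.6 Transferred subspaces

*Proof of Corollary 3.4.* Let $S$ be the set of samples with $\operatorname{err}_i\le\eta$. Since $\sigma_k(\mathbf M_S)>0$, the matrices $\mathbf M_S$ and $\mathbf M_{[m]}$ have the same range. Thus $\mathbf P=\mathbf M_S\mathbf M_S^+$, where $\mathbf M_S^+$ is the pseudoinverse. Also $(\mathbf I-\widehat{\mathbf P})\widehat{\mathbf M}_S=0$. Therefore
$$\|(\mathbf I-\widehat{\mathbf P})\mathbf P\|=\|(\mathbf I-\widehat{\mathbf P})(\mathbf M_S-\widehat{\mathbf M}_S)\mathbf M_S^+\|\le\frac{(m|\tilde I|)^{1/2}\,\eta}{\sigma_k(\mathbf M_S)}\le\frac\eta\sigma.\qquad∎$$

## Appendix B. Minimax transfer error

We prove Theorem 4.1. In all examples only the first fiber of each sample is nonzero, so we treat the samples as scalar functions. Samples that are not specified are zero. We use three observations.

**(i) Node polynomials.** Let $\omega$ be monic of degree $N\ge1$, with all roots in $[0,1]$. The absolute values of its coefficients sum to at most $2^N$. By (1) and Chebyshev's theorem,
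$$\|\gamma\omega\|_{\mathcal H}\le(2\max(1,d))^N N^{N/2},\qquad\sup_{[0,1]}|\gamma\omega|\ge\gamma(1)\,4^{-N}. \tag{15}$$

**(ii) Two candidates.** Suppose that two tensors in $\mathfrak T_s$ admit the same data, and differ by at least $2\eta$ in the supremum norm on more than $2\varepsilon m$ samples. On each such sample, an estimate has error at least $\eta$ for one of the two. Hence, for one of the tensors, it has error at least $\eta$ on more than $\varepsilon m$ samples.

**(iii) An avoided interval.** Fix an integer $Q>p/(1-2\varepsilon)$ and consider the $Q$ open intervals $(j/Q,(j+1)/Q)$ in $[0,1]$. For any design, one of them meets at most $pm/Q$ of the sets $I_i$. More than $2\varepsilon m$ samples therefore have no design point in it.

### B.1 Proof of (a)

The first inequality follows from Theorem 3.2 with $\delta=0$.

For the last inequality, let $m\ge4s$ and take any design. Put $g=\lfloor\varepsilon m/(2s)\rfloor+1$ and $B=2sg$, so that $\varepsilon m<B\le m$. Choose disjoint groups $S_1,S_1',\dots,S_s,S_s'$ of $g$ samples each, and put $N=pg$.

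Each group has $N$ design points, counted with multiplicity. By (15), there are functions $w_j$ and $w_j'$ of RKHS norm $1/3$ that vanish at all design points of $S_j$ and $S_j'$, respectively, and whose suprema on $[0,1]$ are at least
$$\mu=e^{-Cm}N^{-N/2}.$$
For $\tau\in[1,2]$, define
$$X_i^\tau=\begin{cases}\tau^{-1}w_j+w_j',&i\in S_j,\\ w_j+\tau w_j',&i\in S_j'.\end{cases}$$
Each sample has norm at most one and is a multiple of one of the $s$ functions $w_j+\tau w_j'$. The tensor therefore belongs to $\mathfrak T_s$. Its data do not depend on $\tau$, because $w_j$ vanishes at the points of $S_j$ and $w_j'$ vanishes at those of $S_j'$.

Take the $B+1$ values $\tau=1+k/B$ for $0\le k\le B$. Any two of the resulting tensors differ by at least $\mu/(4B)$ on each of the $B$ selected samples. On a given sample, an estimate is thus closer than $\mu/(8B)$ to at most one candidate. There are more candidates than selected samples, so for some candidate the error is at least $\mu/(8B)$ on all $B$ of them.

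Consequently $e_m(0)\ge\mu/(8B)$. Since $N=\varepsilon pm/(2s)+O(1)$, the claim follows. ∎

### B.2 Proof of (b) and (c)

Let $\omega_i$ be the monic polynomial with root set $I_i$. In each case below, $c>0$ is a constant small enough to put all samples in the unit ball.

If $p<2s$, write $\omega_i=u_i-u_i'$ with
$$u_i\in\operatorname{span}\{1,\dots,x^{s-1}\},\qquad u_i'\in\operatorname{span}\{x^s,\dots,x^{2s-1}\}.$$
The tensors with samples $c\gamma u_i$ and $c\gamma u_i'$ lie in $\mathfrak T_s$ and have the same data. By (15), they differ by at least $c\gamma(1)4^{-p}$ on every sample. Observation (ii) proves (b).

For an aligned design, apply (ii) to the two rank-one tensors whose samples all equal $c\gamma\omega_1$ and $-c\gamma\omega_1$, respectively.

For an interleaved design, use
$$X_i(x)=c\,\gamma(x)\cos(2\pi px),\qquad X_i'(x)=c\,\gamma(x)\cos(2\pi px_i).$$
These functions belong to $\mathcal H$ by (1). Both tensors have functional rank one, and $X_i=X_i'$ on $I_i$. On every sample they differ by at least $c\gamma(1)$ somewhere in $[0,1]$. Observation (ii) proves (c). ∎

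### B.3 Proof of (d)

For the upper bound, take the least $m$ for which the parameter $\ell$ of Theorem 3.2 is at least $3\Lambda$. Then $m=O(\Lambda)$, and $\ell^{-\ell/2}\le\delta$ for small $\delta$. The claim follows from (7).

For the lower bound, let $x_0$ be the midpoint of the interval in (iii). Put $k=\lfloor\Lambda/2\rfloor$ and
$$f(x)=\delta\,e^{k/(4Q^2)}\,\gamma(x)\,\big(1-(x-x_0)^2\big)^k.$$
On $[0,1]$ outside that interval, $|f|\le\delta$. The polynomial factor has degree $2k$, and the absolute values of its coefficients sum to at most $4^k$. By (1),
$$\|f\|_{\mathcal H}\le\delta\exp(k\log k+O(k))=\delta^{1/2+o(1)}\le1.$$
Form two tensors by placing $f/\sqrt p$, respectively $-f/\sqrt p$, on the samples that avoid the interval. Both are compatible with zero data under (2). Observation (ii) gives
$$e_m(\delta)\ge\frac{\gamma(1)}{\sqrt p}\,\delta\,e^{k/(4Q^2)}\ge\delta e^{c\Lambda}$$
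for sufficiently small $\delta$. ∎

## Appendix C. Other stationary kernels

We prove Theorem 4.2. The RKHS now consists of the real functions
$$f(x)=\int e^{\mathrm i\xi x}g(\xi)\,d\xi\qquad\text{with}\qquad\|f\|_{\mathcal H}^2=\int\frac{|g(\xi)|^2}{\rho(\xi)}\,d\xi<\infty .$$

### C.1 Finite logarithmic integral

We construct a function of small support by the classical infinite product of Paley and Wiener; see [16, Chapter IV]. For $k\ge1$, let $\xi_k=\inf\{\xi\ge1:\rho(\xi)\le e^{-k}\}$. At most $\log^+(1/\rho(\xi))$ of these numbers lie below $\xi$, so
$$\sum_{k\ge1}\frac1{\xi_k}\le\int_1^\infty\frac{\log^+(1/\rho(\xi))}{\xi^2}\,d\xi<\infty.$$
Consider
$$g(\xi)=\prod_{k\ge J}\frac{\sin(e\xi/\xi_k)}{e\xi/\xi_k}.$$
This is the Fourier transform of a probability measure supported in $[-a,a]$, where $a=e\sum_{k\ge J}1/\xi_k$. Each factor with $\xi_k\le|\xi|$ has modulus at most $1/e$. Hence $|g(\xi)|\le e^J\rho(\xi)$ for $|\xi|\ge1$, and the corresponding function $f$ is a nonzero element of $\mathcal H$ supported in $[-a,a]$.

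Choose $J$ so that $a<1/(2Q)$, with $Q$ as in observation (iii), and normalize $f$. Translation preserves the RKHS norm, so we can move its support into the avoided interval. The two tensors with $f$, respectively $-f$, on the samples that avoid this interval have rank one and zero data. Observation (ii) gives $e_m(0)\ge\sup|f|>0$ for all $m$.

### C.2 Divergent logarithmic integral

We use the following theorem of Beurling [16, Section VII.B]. If a finite complex measure $\nu$ on $\mathbb R$ satisfies
$$\int_1^\infty\frac{\log|\nu|([\xi,\infty))}{\xi^2}\,d\xi=-\infty,$$
and its Fourier transform vanishes on a set of positive Lebesgue measure, then $\nu=0$.

For $f\in\mathcal H$ and $\xi\ge1$, the Cauchy–Schwarz inequality and monotonicity give
$$\int_\xi^\infty|g|\le\|f\|_{\mathcal H}\Big(\int_\xi^\infty\rho\Big)^{1/2}\le\|f\|_{\mathcal H}\,\rho(\xi)^{(1-\theta)/2}\Big(\int\rho^\theta\Big)^{1/2}.$$
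So no nonzero element of $\mathcal H$ vanishes on a set of positive measure.

It follows that, for any $\mathcal W\subset\mathcal H$ of dimension at most $p$, evaluation at almost every $I\in[0,1]^p$ is injective on $\mathcal W$. Indeed, choose the points one at a time. As long as the evaluation map has a nonzero kernel, almost every next point lowers the dimension of that kernel.

Take the design $I_i=(i\alpha_1,\dots,i\alpha_p)\bmod1$, where $1,\alpha_1,\dots,\alpha_p$ are rationally independent. By Weyl's theorem, this sequence is equidistributed in $[0,1]^p$. As the estimate, take any tensor in $\mathfrak T_s$ that matches the noiseless data.

Suppose that $e_m(0)$ does not tend to zero. Then, for some $\eta>0$ and infinitely many $m$, there are two tensors in $\mathfrak T_s$ with equal data whose differences $F_i$ satisfy $\sup_{|x|\le R}\|F_i(x)\|>\eta$ for more than $\varepsilon m$ samples. Write
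$$F_i=\sum_{j=1}^{2s}\mathbf c_{ij}\,w_j^{(m)},\qquad\sum_{j=1}^{2s}\|\mathbf c_{ij}\|^2\le4,$$
where $\mathbf c_{ij}\in\mathbb R^n$ and the functions $w_j^{(m)}$ are orthonormal in $\mathcal H$.

Along a subsequence, $w_j^{(m)}$ converges weakly to some $w_j\in\mathcal H$. The unit ball is equicontinuous, so the convergence is uniform on $[-R,R]$. Hence $\bar F_i=\sum_j\mathbf c_{ij}w_j$ satisfies
$$\beta_m:=\max_{i\in[m]}\ \sup_{|x|\le R}\|F_i(x)-\bar F_i(x)\|\longrightarrow0.$$
Let $\mathcal W=\operatorname{span}\{w_1,\dots,w_{2s}\}$. If $\mathcal W=\{0\}$, this is already a contradiction. Otherwise, the function
$$\lambda(I)=\min\Big\{\|w(I)\|:\ w\in\mathcal W,\ \sup_{[-R,R]}|w|=1\Big\}$$
is continuous and positive almost everywhere on $[0,1]^p$.

Choose $\lambda_0>0$ such that the open set $\{\lambda>\lambda_0\}$ has measure greater than $1-\varepsilon$. For large $m$, equidistribution puts more than $(1-\varepsilon)m$ of the $I_i$ in this set. For such an index $i$ and any unit vector $\mathbf v\in\mathbb R^n$, the function $\mathbf v^{\mathsf T}\bar F_i$ lies in $\mathcal W$. Its modulus is at most $\beta_m$ on $I_i$, because $F_i(I_i)=0$. Therefore
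$$\sup_{|x|\le R}\|F_i(x)\|\le\beta_m\Big(1+\frac{\sqrt p}{\lambda_0}\Big)\longrightarrow0$$
on more than $(1-\varepsilon)m$ samples. This contradicts the choice of $\eta$, so $e_m(0)\to0$. ∎
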